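\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}{\bar{\kappa}}
\DeclareMathOperator{\tr}{tr}

\title{On deterministic block coordinate descent methods with momentum for solving dense positive definite systems with large outlying eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized block coordinate descent can solve a dense positive definite system in nearly quadratic time even when many of its eigenvalues are very large. We show that randomness is not needed for this. Let an $n\times n$ positive definite matrix be given by its entries, let $1\le k\le n/2$, and let $\mu>0$ be a given lower bound on its eigenvalues. Let $\kb$ be the mean of the $n-k$ smallest eigenvalues divided by $\mu$. We construct a deterministic block coordinate descent method with momentum that reaches relative energy error $\eps$ in
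\[
\tO\bigl(nk^{\omega-1}+n^2\sqrt{\kb}\,\log(1/\eps)\bigr)
\]
exact arithmetic operations, where $\omega$ is an exponent of matrix multiplication. The bound does not involve the $k$ largest eigenvalues. If all but $n^{0.72}$ eigenvalues lie within a known constant factor of the smallest one, the cost is $\tO(n^2\log(1/\eps))$. The method combines a rule for thinning the greedy index set with a deterministic Nystr\"om sketch that reads only $\tO(nk)$ entries. For least-squares problems whose normal matrix is not given, we obtain a weaker bound.
\end{abstract}

\noindent\textbf{Keywords:} Linear least-squares problem, Block coordinate descent method, Heavy ball method, Nystr\"om approximation, Derandomization

\section{Introduction}
Let $A\in\R^{m\times n}$ have full column rank. The linear least-squares problem
\begin{equation}\label{ls}
\min_{x\in\R^n}\|b-Ax\|
\end{equation}
has the same solution $x_\star$ as the normal equations
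\begin{equation}\label{ne}
Hx=c,\qquad H=A^TA,\quad c=A^Tb.
\end{equation}
Every symmetric positive definite (SPD) system has this form. In many applications, such as kernel ridge regression, the data are the entries of $H$. This is our setting, except in Corollary~\ref{cor:ls}, where only $A$ and $b$ are given. We call $x$ an \emph{$\eps$-solution} if $\|x-x_\star\|_H\le\eps\|x_\star\|_H$, that is, if $\|A(x-x_\star)\|\le\eps\|Ax_\star\|$.

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $H$. Direct methods solve \eqref{ne} in $O(n^\omega)$ operations. Often the ill-conditioning comes from a limited number $k$ of large eigenvalues. The conjugate gradient (CG) method then needs
\begin{equation}\label{cg}
O\bigl(k+\sqrt{\lambda_{k+1}/\lambda_n}\,\log(1/\eps)\bigr)
\end{equation}
steps \cite{AL}. For a dense matrix the outliers therefore contribute $n^2k$ operations.

\subsection{The coordinate descent methods}
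A coordinate update for \eqref{ne} costs $O(n)$ operations. Leventhal and Lewis \cite{LL} showed that $O((\tr H/\lambda_n)\log(1/\eps))$ random updates suffice. Using momentum, Lee and Sidford \cite{LS} replaced the factor $\tr H/\lambda_n$ by $\sqrt{n\tr H/\lambda_n}$. Sun and Ye \cite{SY} proved that the cyclic order can be slower than the random one by a factor of order $n^2$, and asked how well deterministic coordinate methods can perform.

When $H$ is stored, the greedy Gauss--Southwell rule with diagonal scaling attains the first of these bounds \cite{Nutini}. An outer accelerated proximal loop \cite{LMH} then gives the second up to logarithms. All these bounds contain $\tr H$, so a single large eigenvalue spoils them.

\subsection{The block coordinate descent methods}
Building on the greedy criterion of Bai and Wu \cite{BW}, Chen and Huang \cite{CH} updated all coordinates with a large residual at once, by one exact line search. Tan, Deng, Qiu and Guo \cite{TDQG} combined a threshold rule of this kind with Polyak's heavy ball term \cite{Polyak} in their adaptive deterministic block coordinate descent method with momentum (mADBCD). They also added a random count sketch as a preprocessing step. Their experiments show large gains. Their convergence estimate, however, deteriorates with the norm of the selected column block and does not improve with the momentum.

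Much stronger guarantees are known for randomized blocks. When $\lambda_{k+1}=O(\lambda_n)$, Derezi\'nski and Yang \cite{DY} obtained the cost $\tO((n^2+nk^{\omega-1})\log(1/\eps))$. Derezi\'nski, Needell, Rebrova and Yang \cite{DNRY} added momentum and expressed the rate through an average over the tail of the spectrum. With recursive random preconditioning, Derezi\'nski and Sidford \cite{DS} lowered $nk^{\omega-1}$ to $k^\omega$ and allowed weaker averages. These works also treat general matrices, for which they beat every method based on dense matrix--vector products \cite{DEM}. All of them rely on random transforms, samples or sketches.

In this paper we show that a deterministic method of the mADBCD type attains the bound of \cite{DY} for SPD systems, in accelerated form. Given the entries of $H$, an integer $1\le k\le n/2$ and a number $0<\mu\le\lambda_n$, it computes an $\eps$-solution in
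\begin{equation}\label{main}
\tO\bigl(nk^{\omega-1}+n^2\sqrt{\kb}\,\log(1/\eps)\bigr)
\quad\text{operations, where}\quad
\kb=\frac{1}{(n-k)\mu}\sum_{i>k}\lambda_i
\end{equation}
(Theorem~\ref{th:main}). For bounded $\kb$ this is nearly linear in the size of $H$ up to $k=n^{0.72}$, or up to $k=\sqrt n$ with classical matrix multiplication. We know of no earlier deterministic solver with such a guarantee. We do not reach the stronger randomized bounds of \cite{DS}.

The method has two components.
\begin{itemize}
\item We thin the greedy index set by a single scan. The norm of the selected block then disappears from the convergence factor. At the same time, each step remains as good as a full gradient step up to logarithms (Theorem~\ref{th:tbcd}).
\item We select $O(k\log^3n)$ unknowns whose elimination removes the $k$ largest eigenvalues. The selection is deterministic, reads $\tO(nk)$ entries and costs $\tO(nk^{\omega-1})$ operations (Theorem~\ref{th:sketch}). Its guarantee is of the type that Musco and Musco \cite{MM} obtained by random ridge leverage sampling.
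\end{itemize}

Several ideas are borrowed. The sketch follows the merge-and-reduce pattern \cite{CM} and sparsifies by repeated partial colouring, as in \cite{RR}. It uses the matrix hyperbolic cosine potential of \cite{Zouzias}. The deterministic sparsifiers in \cite{BSS,Zouzias} update their potential after each selected vector. We update it only polylogarithmically often, by carrying over to matrices the short pairwise independent walks of Ghaffari, Grunau and Rozho\v{n} \cite{GGR}. Lemma~\ref{lem:tail} is a form of projection-cost preservation \cite{CMM}. The outer loop is a proximal iteration as in \cite{LMH}, analysed in the manner of Golub and Overton \cite{GO}.

Section~\ref{s2} fixes the notation and gives two lemmas. Section~\ref{s3} treats the thinned block coordinate descent (TBCD) method. Section~\ref{s4} adds the deterministic sketch and the momentum, which gives the DS-mTBCD method. Section~\ref{s5} compares operation counts, and Section~\ref{s6} concludes.

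\section{Necessary notation and preliminary results}\label{s2}
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $e_j$ for the $j$th coordinate vector. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|x\|_G^2=x^TGx$. The semidefinite order is $\preceq$, and $H_{JK}$ is the submatrix with rows $J$ and columns $K$. Throughout, $1\le k\le n/2$, $0<\mu\le\lambda_n$, $0<\eps\le1/2$, and
\[
T_k=\sum_{i>k}\lambda_i,\qquad \kb=\frac{T_k}{(n-k)\mu}\ge1,\qquad \ell=\lceil\log_2(4n)\rceil .
\]
In our results, $\tO$ hides a fixed power of $\log(n\kb)$ and nothing that depends on $\lambda_1,\dots,\lambda_k$.

\textbf{The cost model.} We count exact real arithmetic operations, square roots and comparisons. The constant $\omega\in(2,3]$ is any number such that two $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations. The value $\omega=2.372$ is admissible \cite{ADVXXZ}. By block recursion, the inverse and the Cholesky factor of an SPD matrix of order $p$ also cost $O(p^\omega)$ operations \cite{BH}.

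\textbf{The mADBCD method.} With $s=c-Hx^{(i)}$, the method of \cite{TDQG} sets $\tau=\{j:s_j^2\ge\|s\|^2/n\}$, $\eta=\sum_{j\in\tau}s_je_j$ and
\[
x^{(i+1)}=x^{(i)}+\frac{\eta^Ts}{\eta^TH\eta}\,\eta+\beta\,(x^{(i)}-x^{(i-1)}).
\]
For $\beta=0$, it is shown there that the squared energy error contracts by the factor
\begin{equation}\label{old}
1-\frac{|\tau|\,\lambda_n}{n\,\|H_{\tau\tau}\|}.
\end{equation}
If the selected columns are strongly correlated, $\|H_{\tau\tau}\|$ grows like $|\tau|$. The estimate then credits the whole block with the progress of one coordinate.

We shall use two standard lemmas.

\begin{lemma}\label{lem:signs}
Let $f(\sigma)=f_0+g^T\sigma+\sigma^TM\sigma$ with $M$ symmetric of order $N$. In $O(N^2)$ operations one can find $\sigma\in\{\pm1\}^N$ at which $f$ is at most its mean over $\{\pm1\}^N$.
\end{lemma}
\begin{proof}
The mean is $f_0+\tr M$, and $f(\sigma)$ exceeds it by $\sum_j\sigma_j(g_j+2\sum_{i<j}M_{ij}\sigma_i)$. Choose $\sigma_1,\sigma_2,\dots$ in turn so that every term is nonpositive.
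\end{proof}

For a proper subset $J\subset[n]$ with complement $\bar J$, put
\begin{equation}\label{schur}
S=H_{\bar J\bar J}-H_{\bar JJ}H_{JJ}^{-1}H_{J\bar J},\qquad
\bar c=c_{\bar J}-H_{\bar JJ}H_{JJ}^{-1}c_J .
\end{equation}
For $y\in\R^{\bar J}$, let $x(y)$ be the vector equal to $y$ on $\bar J$ and to $H_{JJ}^{-1}(c_J-H_{J\bar J}y)$ on $J$. The set $J$ may be empty.

\begin{lemma}\label{lem:schur}
We have $S\succeq\lambda_nI$ and $\tr S\le k\|S\|+T_k$. Moreover, $y_\star=S^{-1}\bar c$ satisfies $\|y_\star\|_S\le\|x_\star\|_H$, and $\|x(y)-x_\star\|_H=\|y-y_\star\|_S$ for all $y$.
\end{lemma}
\begin{proof}
The matrix $S^{-1}$ is a principal submatrix of $H^{-1}$, which gives the first claim. Since $S\preceq H_{\bar J\bar J}$, interlacing shows that the $i$th largest eigenvalue of $S$ is at most $\lambda_i$. This gives the second. Finally, $x_\star=x(y_\star)$, and every vector $v$ satisfies
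\[
\|v\|_H^2=\|v_{\bar J}\|_S^2+\|v_J+H_{JJ}^{-1}H_{J\bar J}v_{\bar J}\|_{H_{JJ}}^2 .
\]
Take $v=x_\star$, and then $v=x(y)-x_\star$, for which the last term vanishes.
\end{proof}

\section{The TBCD method and its convergence}\label{s3}
We shall apply coordinate descent to a shifted Schur complement that is too expensive to form. Consider therefore an SPD system $Gz=h$ of order at most $n$ with
\[
G=G_0-FF^T,
\]
where the entries of $G_0$ and $F$ are available and $F$ has $r\ge0$ columns. One column of $G$ costs about $nr$ operations, so single greedy updates are too slow. A block shares this cost among its indices, but its columns should not be strongly correlated. The following scan ensures this without computing their pairwise correlations.

\begin{algorithm}[The TBCD method]\label{alg:tbcd}
The input is $G_0$, $F$, $h$ and $\zeta\in(0,1)$. Set $z^{(0)}=0$ and $s=h$. For $i=0,1,\dots$, as long as $\|s\|>\zeta\|h\|$, do the following.
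\begin{enumerate}
\item Determine the control index set
\[
\tau_i=\Bigl\{j:\ s_j^2\ge\frac{G_{jj}}{2\tr G}\,\|s\|^2\Bigr\}.
\]
For $B\subseteq\tau_i$ write $\eta_B=\sum_{j\in B}(s_j/G_{jj})e_j$.
\item Start with an empty list of \emph{groups}, and scan the indices $j\in\tau_i$ in increasing order. Accept $j$ if
\begin{equation}\label{test}
|(G\eta_B)_j|\le|s_j|\quad\text{for every group $B$ in the list.}
\end{equation}
If $j$ is accepted, add $\{j\}$ to the list. Then, as long as two groups have equal size, replace them by their union.
\item Let $\hat\tau_i$ be the set of accepted indices and $\eta=\eta_{\hat\tau_i}$. Set
\[
z^{(i+1)}=z^{(i)}+\frac{\eta^Ts}{\eta^TG\eta}\,\eta,\qquad
s\leftarrow s-\frac{\eta^Ts}{\eta^TG\eta}\,G\eta .
\]
\end{enumerate}
The output is the last iterate.
\end{algorithm}

\begin{property}\label{pr:cost}
Every iteration is well defined. The list has at most $\ell-1$ groups at each test, and each accepted index belongs to at most $\ell-1$ groups during a scan. Once the diagonal of $G$ is known, iteration $i$ costs $O(n(|\hat\tau_i|+\ell r))$ operations.
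\end{property}
\begin{proof}
The indices outside $\tau_i$ contribute at most $\|s\|^2/2$ to $\|s\|^2$. Hence
\begin{equation}\label{half}
\sum_{j\in\tau_i}s_j^2\ge\tfrac12\|s\|^2>0 .
\end{equation}
The first index of $\tau_i$ is accepted, so $\eta\ne0$. The groups present at a test have sizes that are distinct powers of two, and so do the successive groups containing a given index. Both counts are thus at most $\log_2n+1\le\ell-1$.

Store $F^T\eta_B$ with each group. Creating or merging groups updates these vectors in $O(r)$ operations. Since the groups in the list are disjoint, the test \eqref{test} costs $O(|\hat\tau_i|+\ell r)$ operations for each $j$. The product $G\eta$ costs $O(n(|\hat\tau_i|+r))$ operations.
\end{proof}

\begin{theorem}\label{th:tbcd}
Let $G\succeq\gamma I$ with $\gamma>0$, and let $z_\star=G^{-1}h$. The TBCD iterates satisfy
\begin{equation}\label{rate}
\|z^{(i+1)}-z_\star\|_G^2\le(1-\rho_i)\,\|z^{(i)}-z_\star\|_G^2,\qquad
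\rho_i=\max\Bigl\{\frac{\gamma\,|\hat\tau_i|}{4\ell\tr G},\ \frac{\gamma}{8\ell^3\|G\|}\Bigr\}.
\end{equation}
The method returns $z$ with $\|h-Gz\|\le\zeta\|h\|$ after
\begin{equation}\label{work}
O\Bigl(n\,\frac{\ell\tr G+\ell^4r\|G\|}{\gamma}\,\log\frac{2\|G\|}{\gamma\zeta^2}\Bigr)
\end{equation}
operations.
\end{theorem}
\begin{proof}
Fix an iteration, so that $s=h-Gz^{(i)}$. Put $W_B=\sum_{j\in B}s_j^2/G_{jj}$ and $W=W_{\hat\tau_i}=\eta^Ts$. Let $\mathcal B$ be the family of all groups that occur during the scan.

We first bound the curvature along each group. Let $B\in\mathcal B$ or $B=\hat\tau_i$, let $j\in B$, and let $B_{<j}$ consist of the elements of $B$ smaller than $j$. Groups are never split. Hence $B_{<j}$ is a disjoint union of groups that were in the list when $j$ was tested. By \eqref{test} and Property~\ref{pr:cost}, $|(G\eta_{B_{<j}})_j|\le(\ell-1)|s_j|$. Therefore
\begin{equation}\label{curv}
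\eta_B^TG\eta_B=\sum_{j\in B}\Bigl(\frac{s_j^2}{G_{jj}}+2\frac{s_j}{G_{jj}}(G\eta_{B_{<j}})_j\Bigr)\le2\ell\,W_B .
\end{equation}

Next we show that the scan cannot reject too much. Each rejected $j$ satisfies $s_j^2<(G\eta_B)_j^2$ for some $B\in\mathcal B$. By \eqref{curv} and Property~\ref{pr:cost},
\[
\sum_{j\in\tau_i\setminus\hat\tau_i}s_j^2
\le\sum_{B\in\mathcal B}\|G\eta_B\|^2
\le\|G\|\sum_{B\in\mathcal B}\eta_B^TG\eta_B
\le2\ell(\ell-1)\|G\|\,W .
\]
Since $G_{jj}\le\|G\|$, the accepted indices satisfy $\sum_{j\in\hat\tau_i}s_j^2\le\|G\|W$. Together with \eqref{half}, this gives the first of the inequalities
\begin{equation}\label{W}
W\ge\frac{\|s\|^2}{4\ell^2\|G\|},\qquad W\ge\frac{|\hat\tau_i|\,\|s\|^2}{2\tr G}.
\end{equation}
The second follows from the definition of $\tau_i$.

Write $E_i=\|z^{(i)}-z_\star\|_G^2=s^TG^{-1}s$. The exact line search and \eqref{curv} give
\[
E_i-E_{i+1}=\frac{W^2}{\eta^TG\eta}\ge\frac{W}{2\ell}.
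\]
Now \eqref{W} and $\|s\|^2\ge\gamma E_i$ prove \eqref{rate}. In particular $\rho_i\le1$.

If iteration $i$ is executed, then $E_i>\zeta^2\|h\|^2/\|G\|\ge\zeta^2\gamma E_0/\|G\|$. So the sum of $\rho_i$ over all executed iterations is at most $1+\ln(\|G\|/(\gamma\zeta^2))$, and the method stops. By Property~\ref{pr:cost} and the two lower bounds on $\rho_i$, iteration $i$ costs
\[
O\bigl(\rho_i\,n(\ell\tr G+\ell^4r\|G\|)/\gamma\bigr)
\]
operations. Summing over $i$ gives \eqref{work}, which also covers the $O(n(r+1))$ operations for the diagonal of $G$.
\end{proof}

\begin{remark}
For a matrix with unit diagonal, the first term in $\rho_i$ has the form in \eqref{old}, with the norm of the block replaced by $4\ell$. This term pays for the columns of $G_0$ that are used. The second term bounds the number of iterations, and so pays for the products with $F$.
\end{remark}

\section{The DS-mTBCD method and its convergence}\label{s4}
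In view of \eqref{work}, we want a set $J$ of $\tO(k)$ unknowns whose Schur complement has trace $O(T_k)$ and norm $O(T_k/k)$. We obtain it by attaching weights to the columns and repeatedly driving a fixed fraction of the weights to zero. The parameters are
\begin{equation}\label{par}
\delta=\frac1{48\ell},\qquad q=\frac{2\ell}{\delta}=96\ell^2,\qquad
\alpha=\frac{\ell}{4q^2},\qquad p=\frac{16k}{\alpha}=O(k\ell^3).
\end{equation}
Both $q$ and $p$ are integers. The first lemma performs one reweighting of a small block.

\begin{lemma}\label{lem:walk}
Suppose that $1\le N\le p\le n$. Let $v_1,\dots,v_N\in\R^p$ satisfy $\sum_jv_jv_j^T\preceq I$ and $\|v_j\|^2\le\alpha$, and put $d=\max\{1,\sum_j\|v_j\|^2\}$. In $O(\ell^5p^\omega)$ operations one can deterministically find $\xi\in[-1,1]^N$, with at least $N/4$ entries equal to $-1$, such that
\[
\Bigl\|\sum_j\xi_jv_jv_j^T\Bigr\|\le\delta,\qquad
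\Bigl|\sum_j\xi_j\|v_j\|^2\Bigr|\le\delta d .
\]
\end{lemma}
\begin{proof}
Let $M_j$ be the block diagonal matrix of order $p+1$ with blocks $v_jv_j^T$ and $\|v_j\|^2/d$. Then $0\preceq M_j\preceq\alpha I$ and $\sum_jM_j\preceq I$. Define
\[
X=\sum_j\xi_jM_j,\qquad \Phi=\tr\cosh(qX),\qquad \Psi=\ln\Phi-\frac{\ell}{N}\|\xi\|^2 .
\]
The two required inequalities say that $\|X\|\le\delta$. We start from $\xi=0$, where $\Psi=\ln(p+1)$, and move inside $[-1,1]^N$ while decreasing $\Psi$. At every point so reached,
\begin{equation}\label{inv}
\Psi\ge\ln(p+1)-\ell,\qquad q\|X\|\le\ln(2\Phi)\le\ln(2p+2)+\ell\le2\ell .
\end{equation}
In particular $\|X\|\le\delta$ throughout.

Call $j$ active if $|\xi_j|<1$, and let $N'$ be the number of active indices. As long as $N'>N/2$, we add $\sigma_j/q$ to every active $\xi_j$, with signs $\sigma_j$ chosen below. All entries remain multiples of $1/q$ in $[-1,1]$. The matrix $qX$ increases by $Y=\sum_{j\text{ active}}\sigma_jM_j$, and $\|Y\|\le1$.

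We use the Golden--Thompson inequality $\tr e^{U+V}\le\tr(e^Ue^V)$ for symmetric $U,V$ \cite[Section IX.3]{Bhatia}, together with $e^{\pm Y}\preceq I\pm Y+Y^2$. They give
\[
\tr\cosh(qX+Y)\le\Phi+\tr(\sinh(qX)\,Y)+\tr(\cosh(qX)\,Y^2).
\]
Put $Z_1=\sinh(qX)/\Phi$ and $Z_2=\cosh(qX)/\Phi$. The change of $\Psi$ is then at most
\[
f(\sigma)=\tr(Z_1Y)+\tr(Z_2Y^2)-\frac{\ell}{N}\Bigl(\frac2q\sum_{j\text{ active}}\xi_j\sigma_j+\frac{N'}{q^2}\Bigr),
\]
which is a quadratic polynomial in the signs. The mean of $Y^2$ over all signs is $\sum_{j\text{ active}}M_j^2\preceq\alpha I$. Also $Z_2\succeq0$ and $\tr Z_2=1$. Hence the mean of $f$ is at most $\alpha-\ell/(2q^2)=-\alpha$.

By \eqref{inv}, Taylor polynomials of degree $O(\ell)$ give $Z_1$ and $Z_2$ with errors at most $\alpha/8$ in the nuclear norm. These errors change $f$ by at most $\alpha/4$ at every $\sigma$. Lemma~\ref{lem:signs}, applied to the approximate polynomial, thus yields signs with $f(\sigma)\le-\alpha/2$.

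If $Z$ is symmetric and block diagonal with blocks $Z'$ and $z''$, then
\[
\tr(ZM_iM_j)=(v_i^TZ'v_j)(v_i^Tv_j)+z''\|v_i\|^2\|v_j\|^2/d^2 .
\]
So all quadratic coefficients, and likewise the linear ones, come from $O(1)$ further matrix products. One step therefore costs $O(\ell p^\omega)$ operations.

Each step lowers $\Psi$ by at least $\alpha/2$. By \eqref{inv}, there are at most $2\ell/\alpha=O(\ell^4)$ steps. At the end at least $N/2$ entries equal $\pm1$. Replace $\xi$ by $-\xi$ if necessary.
\end{proof}

The second lemma will show that reweighting nearly preserves the tail of the spectrum, although the corresponding eigenspace is unknown.

\begin{lemma}\label{lem:tail}
Let $C\succeq0$ and $X$ be symmetric of order $n$. Let $\nu>0$, let $P$ be an orthogonal projector of rank $n-k$, and put $u=\nu k+\tr(PC)$. Then
\[
\tr\bigl(C(C+\nu I)^{-1}\bigr)\le u/\nu .
\]
If $\|X\|\le\delta$ and $\tr X\le\delta u/\nu$, then $\Delta=(C+\nu I)^{1/2}X(C+\nu I)^{1/2}$ satisfies $\tr(P\Delta)\le4\delta u$.
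\end{lemma}
\begin{proof}
The matrix $C(C+\nu I)^{-1}$ is bounded above by both $I$ and $C/\nu$. Use the first bound in its trace against $I-P$ and the second in its trace against $P$. This proves the first claim.

Write $(C+\nu I)^{1/2}=\sqrt\nu\,I+D$. Then $D=C^{1/2}E$, where
\[
E=C^{1/2}\bigl((C+\nu I)^{1/2}+\sqrt\nu\,I\bigr)^{-1}.
\]
These matrices commute, and $E^2\preceq C(C+\nu I)^{-1}$. Hence $D^2\preceq C$ and $\|E\|_F^2\le u/\nu$. We have
\[
\tr(P\Delta)=\nu\tr(PX)+\tr(PDXD)+2\sqrt\nu\,\tr(PC^{1/2}EX).
\]
The first term is at most $\nu\tr X+\nu k\delta\le\delta u+\delta\nu k$. The second is at most $\delta\tr(PC)$. By the Cauchy--Schwarz inequality, the third is at most $2\delta\sqrt\nu\,\|PC^{1/2}\|_F\|E\|_F\le2\delta u$. The three bounds add up to $4\delta u$.
\end{proof}

\begin{algorithm}[The deterministic sketch]\label{alg:ds}
The input is $H$, $k$ and $\mu$, with $p<n$. Set $\theta=(n-k)\mu$.
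\begin{enumerate}
\item Set $w_j=1$ for all $j\in[n]$.
\item Let $J=\{j:w_j>0\}$. If $|J|\le p$, return $J$ and $\theta$.
\item Split $J$ into $L=\lceil|J|/p\rceil$ blocks of size at most $p$, and put $\nu=\theta/(kL)$. For each block $Q$ compute
\[
\hat H_Q=(\sqrt{w_iw_j}\,H_{ij})_{i,j\in Q},\qquad K_Q=\hat H_Q(\hat H_Q+\nu I)^{-1}.
\]
Call $j\in Q$ \emph{light} if $(K_Q)_{jj}\le\alpha$. If there are fewer than $|J|/2$ light indices in total, double $\theta$ and go to step 1.
\item For each block $Q$ with a light index, compute the Cholesky factorization $K_Q=V^TV$. Apply Lemma~\ref{lem:walk} to the light columns of $V$, padded with zeros to length $p$. Replace their weights $w_j$ by $(1+\xi_j)w_j$. When all blocks are done, go to step 2.
\end{enumerate}
\end{algorithm}

Lemma~\ref{lem:walk} applies in step 4 because $0\prec K_Q\prec I$.

\begin{theorem}\label{th:sketch}
Let $H$ be SPD, $1\le k\le n/2$, $0<\mu\le\lambda_n$ and $p<n$. Algorithm~\ref{alg:ds} reads $\tO(nk)$ entries of $H$ and uses $\tO(nk^{\omega-1})$ operations. It returns a set $J$ with $|J|\le p=O(k\log^3n)$ and a number $\theta\in[(n-k)\mu,\,2T_k]$. The Schur complement \eqref{schur} satisfies
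\[
\|S\|\le\frac{\theta}{7k}\le\frac{T_k}{k},\qquad \tr S\le2T_k .
\]
\end{theorem}
\begin{proof}
Call the computation with one value of $\theta$ a trial, and an execution of step 4 a round. A round removes at least a quarter of the light indices, hence at least $|J|/8$ indices. Since $(7/8)^6<1/2$, a trial has at most $6\ell$ rounds.

For the analysis only, let $a_1,\dots,a_n$ be the columns of $H^{1/2}$. Put
\[
C_Q=\sum_{j\in Q}w_ja_ja_j^T,\qquad C=\sum_{j\in[n]}w_ja_ja_j^T=\sum_QC_Q .
\]
At the start of a trial $C=H$. Let $P$ be the spectral projector of $H$ for its $n-k$ smallest eigenvalues, so that $\tr(PH)=T_k$. Define
\[
u_Q=\nu k+\tr(PC_Q),\qquad U=\sum_Qu_Q=\theta+\tr(PC).
\]

\emph{The effect of one round.} The vectors $\tilde v_j=\sqrt{w_j}\,(C_Q+\nu I)^{-1/2}a_j$, $j\in Q$, have Gram matrix $K_Q$. They are therefore isometric images of the columns of $V$. By Lemma~\ref{lem:tail},
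\begin{equation}\label{trK}
\tr K_Q=\tr\bigl(C_Q(C_Q+\nu I)^{-1}\bigr)\le u_Q/\nu .
\end{equation}
The round adds $(C_Q+\nu I)^{1/2}X_Q(C_Q+\nu I)^{1/2}$ to $C_Q$, where $X_Q$ is the sum of $\xi_j\tilde v_j\tilde v_j^T$ over the light $j\in Q$. By Lemma~\ref{lem:walk}, \eqref{trK} and $u_Q/\nu\ge k\ge1$, we have $\|X_Q\|\le\delta$ and $\tr X_Q\le\delta u_Q/\nu$.

Let primes denote the values after the round. Then $C_Q'+\nu I\succeq(1-\delta)(C_Q+\nu I)$, and Lemma~\ref{lem:tail} gives $\tr(PC_Q')\le\tr(PC_Q)+4\delta u_Q$. Summing over the $L$ blocks and using $L\nu=\theta/k$, we obtain
\[
C'+\frac\theta kI\succeq(1-\delta)\Bigl(C+\frac\theta kI\Bigr),\qquad U'\le(1+4\delta)U .
\]
Now $(1-\delta)^{6\ell}\ge7/8$ and $(1+4\delta)^{6\ell}\le2$. So throughout every trial,
\begin{equation}\label{two}
C+\frac\theta kI\succeq\frac78\Bigl(H+\frac\theta kI\Bigr),\qquad U\le2(\theta+T_k).
\end{equation}

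\emph{Termination.} Suppose that $\theta\ge T_k$. In step 3 we have $L\le2|J|/p$, so \eqref{trK} and \eqref{two} give
\[
\sum_Q\tr K_Q\le\frac{4\theta}{\nu}=4kL\le\frac{8k|J|}{p}=\frac{\alpha|J|}2 .
\]
At least half of the indices are thus light, and $\theta$ is not doubled. The initial value of $\theta$ is at most $T_k$. Hence the final value is at most $2T_k$, and there are at most $2+\log_2\kb$ trials.

\emph{The Schur complement.} For the returned $J$, let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\operatorname{span}\{a_j:j\in J\}$. Then $S$ is the Gram matrix of the vectors $\Pi a_j$, $j\notin J$, so $\|S\|=\|\Pi H\Pi\|$. Since $\Pi C\Pi=0$, the first inequality in \eqref{two} gives $\|\Pi H\Pi\|\le\theta/(7k)$. The bound on $\tr S$ follows from Lemma~\ref{lem:schur}.

\emph{The cost.} The size of $J$ decreases geometrically, so a trial treats $O(n/p)$ blocks in total. Each block needs at most $p^2$ entries and $O(\ell^5p^\omega)$ operations.
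\end{proof}

\begin{remark}
The difference between $H$ and its Nystr\"om approximation from the columns in $J$ is $S$, bordered by zeros. Theorem~\ref{th:sketch} is thus also a deterministic low-rank approximation result, with simultaneous bounds in the spectral and trace norms.
\end{remark}

We now combine the sketch, the TBCD method and the heavy ball term. The momentum is applied once after each call of Algorithm~\ref{alg:tbcd}.

\begin{algorithm}[The DS-mTBCD method]\label{alg:main}
The input is $H$, $c$, $k$, $\mu$ and $\eps$. If $p\ge n$, solve \eqref{ne} directly. Otherwise proceed as follows.
\begin{enumerate}
\item Obtain $J$ and $\theta$ from Algorithm~\ref{alg:ds}. Compute the Cholesky factorization $H_{JJ}=R^TR$, the matrix $F=H_{\bar JJ}R^{-1}$ and the vector $\bar c$. The matrix $S=H_{\bar J\bar J}-FF^T$ is not formed.
\item Set $y^{(0)}=y^{(1)}=0$ and
\[
\gamma=\frac{2(\theta+\tr S)}{n},\qquad \phi=\sqrt{\frac\mu\gamma},\qquad
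\beta=\frac1{(1+\phi)^2},\qquad \zeta=\frac{\phi^2}{100\sqrt n}.
\]
\item For $t=1,2,\dots$, let $z_t$ be the output of Algorithm~\ref{alg:tbcd} for $G_0=H_{\bar J\bar J}+\gamma I$, $F$, $h=\bar c-Sy^{(t)}$ and $\zeta$. Set
\[
y^{(t+1)}=y^{(t)}+(1+\beta)z_t+\beta\,(y^{(t)}-y^{(t-1)}).
\]
Return $x(y^{(t+1)})$ as soon as $(16/\phi)(1+\phi/2)^{-t}\le\eps$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $H\in\R^{n\times n}$ be SPD and given by its entries. Let $c\in\R^n$, $1\le k\le n/2$, $0<\mu\le\lambda_n$ and $0<\eps\le1/2$. The DS-mTBCD method is deterministic and returns an $\eps$-solution of $Hx=c$ after
\[
\tO\bigl(nk^{\omega-1}+n^2\sqrt{\kb}\,\log(1/\eps)\bigr)
\]
operations. When $p<n$, we have $(8\kb)^{-1/2}\le\phi\le1$, and the iterates satisfy
\begin{equation}\label{outer}
\|x(y^{(t+1)})-x_\star\|_H\le\frac{16}{\phi}\Bigl(1+\frac\phi2\Bigr)^{-t}\|x_\star\|_H .
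\end{equation}
\end{theorem}
\begin{proof}
If $p\ge n$, the direct solve costs $O(n^\omega)=O(np^{\omega-1})=\tO(nk^{\omega-1})$ operations. So let $p<n$, and put $G=S+\gamma I$. From Theorem~\ref{th:sketch} and $k\le n/2$ we get
\begin{equation}\label{G}
\mu\le\gamma\le\frac{8T_k}{n}\le8\kb\mu,\qquad \tr G\le2n\gamma,\qquad
\|G\|\le\frac\theta k+\gamma\le\frac{n\gamma}k .
\end{equation}
This gives the bounds on $\phi$.

\emph{The error recurrence.} Let $d_t=y^{(t)}-y_\star$. At step $t$ we have $h=-Sd_t$, so the exact solution of the inner system is $-G^{-1}Sd_t$. The stopping rule of Algorithm~\ref{alg:tbcd} and $\|S\|\le n\gamma$ yield
\[
\|z_t+G^{-1}Sd_t\|_S^2\le\|h-Gz_t\|_{G^{-1}}^2\le\frac{\zeta^2}{\gamma}\|Sd_t\|^2\le n\zeta^2\|d_t\|_S^2 .
\]
Since $I-G^{-1}S=\gamma G^{-1}$, it follows that
\begin{equation}\label{rec}
d_{t+1}=2\sqrt\beta\,Zd_t-\beta d_{t-1}+g_t,\qquad
Z=\frac{1+\beta}{2\sqrt\beta}\,\gamma G^{-1},\qquad
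\|g_t\|_S\le\frac{\phi^2}{50}\|d_t\|_S .
\end{equation}
By Lemma~\ref{lem:schur}, $\|\gamma G^{-1}\|\le1/(1+\phi^2)$. Also $(1+\beta)/(2\sqrt\beta)=1+\phi^2/(2+2\phi)$. Hence the spectrum of $Z$ lies in $[0,1]$.

Let $\mathcal U_j$ be the Chebyshev polynomials of the second kind, with $\mathcal U_{-1}=0$. Because $Z$ commutes with $S$, the operator $\mathcal U_j(Z)$ has norm at most $j+1$ with respect to $\|\cdot\|_S$. The solution of \eqref{rec} is
\begin{equation}\label{sol}
d_{t+1}=\beta^{t/2}\mathcal U_t(Z)d_1-\beta^{(t+1)/2}\mathcal U_{t-1}(Z)d_0
+\sum_{j=1}^t\beta^{(t-j)/2}\mathcal U_{t-j}(Z)g_j .
\end{equation}

\emph{The convergence rate.} Put $\varrho=(1+\phi/2)^{-1}\ge2/3$ and $\chi=\sqrt\beta/\varrho\le1-\phi/4$. Then
\[
(2t+1)\chi^t\le\frac2{1-\chi}\le\frac8\phi,\qquad
\sum_{j\ge0}(j+1)\chi^j\le\frac{16}{\phi^2}.
\]
We claim that $\|d_j\|_S\le(16/\phi)\varrho^{j-1}\|d_0\|_S$ for all $j\ge1$. This holds for $j=1$, since $d_1=d_0$. If it holds for $j\le t$, then \eqref{sol} gives
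\[
\|d_{t+1}\|_S\le\Bigl(\frac8\phi\,\varrho^t+\frac{\phi^2}{50}\cdot\frac{16}{\phi}\cdot\frac{16}{\phi^2}\,\varrho^{t-1}\Bigr)\|d_0\|_S
\le\frac{16}\phi\,\varrho^t\|d_0\|_S .
\]
The claim follows. Since $d_0=-y_\star$, Lemma~\ref{lem:schur} turns it into \eqref{outer}. In particular, the output is an $\eps$-solution.

\emph{The cost.} Steps 1 and 2 cost $\tO(nk^{\omega-1})$ operations, by Theorem~\ref{th:sketch} and $|J|\le p$. Step 3 is executed $O(\phi^{-1}\log(16/(\phi\eps)))=\tO(\sqrt{\kb}\log(1/\eps))$ times. Each product $Sy^{(t)}$ costs $O(n^2)$ operations, as does the final evaluation of $x(\cdot)$. The matrix $F$ has $r\le p=O(k\ell^3)$ columns, so \eqref{G} gives
\[
\frac{\ell\tr G+\ell^4r\|G\|}{\gamma}=O(n\ell^7).
\]
By \eqref{work}, each call of Algorithm~\ref{alg:tbcd} therefore costs $O(n^2\ell^7\log(n\kb))$ operations.
\end{proof}

\begin{remark}
The sketch does not depend on $c$. Each further right-hand side costs $\tO(n^2\sqrt{\kb}\log(1/\eps))$ operations, however it depends on the earlier outputs.
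\end{remark}

\section{Examples and comparisons}\label{s5}
The comparisons in this section are between asymptotic operation counts. The constants in \eqref{par} were chosen for short proofs, and we make no claim about practical running times.

\begin{example}[Large outliers]\label{ex1}
Suppose that $\lambda_{k+1}\le C_0\lambda_n$ for a known constant $C_0$. Then $\mu$ need not be supplied. Let $M$ be the leading principal submatrix of $H$ of order $2k$. By interlacing, $k/\lambda_{k+1}\le\tr M^{-1}\le2k/\lambda_n$. Hence $\mu=k/(C_0\tr M^{-1})$ lies in $[\lambda_n/(2C_0),\lambda_n]$, and $\kb\le2C_0^2$. The total cost is
\[
\tO\bigl(nk^{\omega-1}+n^2\log(1/\eps)\bigr),
\]
which is $\tO(n^2\log(1/\eps))$ for $k\le n^{1/(\omega-1)}$.

In this range, for $C_0\ge3$ and fixed $\eps\le1/20$, the bound is optimal among deterministic methods up to logarithms. To see this, let $c$ be the vector of ones. Suppose that on the input $H=I$ a method leaves a symmetric set of at least $n^2/2$ positions unread. Let $E$ equal $1/(2n)$ on that set and zero elsewhere. The spectrum of $I+E$ lies in $[1/2,3/2]$, and $\|Ec\|\ge\sqrt n/4$. So the solutions for $I$ and $I+E$ are at Euclidean distance at least $\sqrt n/6$. The method gives the same output for both, but a common $\eps$-solution would force this distance to be at most $3\eps\sqrt n<\sqrt n/6$.
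\end{example}

\begin{example}[Polynomial decay]\label{ex2}
Let $\lambda_i=\Theta(i^{-a})$ for a fixed $a>1$, and let a lower bound $\mu=\Theta(\lambda_n)$ be given. Then $\kb=O((n/k)^{a-1})$. Choosing $k$ to balance the two terms of \eqref{main} gives
\[
\tO\bigl(n^{2+(\omega-2)(a-1)/(2\omega+a-3)}\log(1/\eps)\bigr)
\]
operations. The exponent is smaller than $\omega$ for every such $a$.
\end{example}

If only $A$ is given, entries of $H$ are expensive and Theorem~\ref{th:main} does not apply. The sketch can still be used, because it reads $H$ in principal blocks.

\begin{corollary}\label{cor:ls}
Let $A\in\R^{m\times n}$ have full column rank, let $1\le k\le n/2$ and $0<\mu\le\sigma_{\min}^2(A)$, and define $\kb$ from $H=A^TA$. Given $A$, $b$, $k$ and $\mu$, an $\eps$-solution of \eqref{ls} can be computed deterministically in
\[
\tO\Bigl(mn\bigl(k^{\omega-2}+\sqrt{n\kb/k}\,\log(1/\eps)\bigr)\Bigr)
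\]
operations.
\end{corollary}
\begin{proof}
If $p\ge n$, form and solve \eqref{ne} in $O(mn^{\omega-1})=O(mnp^{\omega-2})$ operations. Otherwise run Algorithm~\ref{alg:ds}. A trial uses $O(n/p)$ principal blocks of $H$, each computable in $O(mp^{\omega-1})$ operations. Once $H_{JJ}^{-1}$ is known, a product with $S$ costs $O(mn)$ operations, and so do $\bar c$ and $x(y)$. By Theorem~\ref{th:sketch} and Lemma~\ref{lem:schur}, the condition number of $S$ is at most $T_k/(k\mu)\le n\kb/k$. Apply CG to $Sy=\bar c$.
\end{proof}

If $m=O(n)$ and $\|A\|_F^2=O(n\mu)$, the choice $k\approx n^{1/(2\omega-3)}$ gives the exponent $2+(\omega-2)/(2\omega-3)$. We regard this corollary as a by-product. When $A$ is available, the deterministic Frequent Directions sketch \cite{GLPW} provides a preconditioner of similar quality.

Table~\ref{tab} collects the exponents. The CG column comes from \eqref{cg} with the best choice of $k$.

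\begin{table}[ht]
\centering
\caption{Exponents of $n$ in deterministic upper bounds, for fixed $\eps$ and $\omega=2.372$, ignoring logarithms.}\label{tab}
\begin{tabular}{lccc}
\toprule
Problem & CG & Direct & This paper\\
\midrule
Example~\ref{ex1}, $k=n^{1/2}$ & $2.5$ & $2.372$ & $2$\\
Example~\ref{ex1}, $k=n^{0.72}$ & $2.72$ & $2.372$ & $2$\\
Example~\ref{ex2}, $a=2$ & $2.5$ & $2.372$ & $2.10$\\
Problem \eqref{ls}, $m=O(n)$, $\|A\|_F^2=O(n\mu)$ & $2.34$ & $2.372$ & $2.22$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{s6}
For an SPD matrix given by its entries, and a given lower bound on its spectrum, we have shown that deterministic block coordinate descent with momentum attains the complexity \eqref{main}. The sketch removes the $k$ largest eigenvalues. The thinned index set makes the cost depend on the mean of the remaining ones. An explicit momentum parameter then reduces this dependence to a square root.

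Three questions remain open. We do not know whether $nk^{\omega-1}$ can be lowered to $k^\omega$ without randomness. We also do not know whether a nearly quadratic deterministic bound holds for general square matrices with polynomially many large singular values. Finally, our analysis assumes exact arithmetic, and the behaviour of the method under rounding has yet to be studied.

\end{document}
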